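# Generalized Eigenvalue Problems with Generative Priors: Arbitrary Conditioning and Weak Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a leading generalized eigenvector that lies in the range of a Lipschitz generative model. Liu, Li, and Chen proved that their projected Rayleigh flow method (PRFM) converges linearly for this problem. Their hypotheses force a condition number of the matrix pair to be below $3$ and the initial correlation with the signal to exceed $17/18$. We remove both restrictions. Using the same projection operator, we give a method that converges linearly to the optimal statistical rate for every symmetric-definite pair with a simple leading eigenvalue, from any positive initial correlation. We show that PRFM itself can fail for all step sizes once the condition number exceeds $3$. We also prove lower bounds showing that our error has the optimal dependence on the eigengap, and that our sample size is nearly optimal in the initial correlation among projection-based methods.

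## 1 Introduction

Principal component analysis (PCA), Fisher's discriminant analysis, and canonical correlation analysis all reduce to a generalized eigenvalue problem (GEP). Given a symmetric $A\in\mathbb R^{n\times n}$ and a positive definite $B\in\mathbb R^{n\times n}$, one seeks solutions of
$$Av_i=\lambda_iBv_i,\qquad \lambda_1\ge\dots\ge\lambda_n .$$
In statistical applications the target is $v=v_1/\|v_1\|$, and only the estimates
$$\hat A=A+E,\qquad \hat B=B+F,$$
formed from $m$ independent observations, are available. When $m\ll n$, the matrix $\hat B$ is typically singular, and recovery requires prior information on $v$.

Following the approach of Bora et al. [2] to compressed sensing, Liu, Li, and Chen [1] assume that $v$ lies in the range of an $L$-Lipschitz generative model $G$ with $k$-dimensional inputs. With $\mathcal P_G$ denoting projection onto this range, their PRFM iterates
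$$u_{t+1}=\mathcal P_G\big(u_t+\eta(\hat A-\rho_t\hat B)u_t\big),\qquad \rho_t=\frac{u_t^\top\hat Au_t}{u_t^\top\hat Bu_t}.\tag{1}$$
Their Theorem 3.3 gives linear convergence to an error of roughly $\sqrt{(k\log L)/m}$. As we verify in Remark 3.2, its hypotheses imply
$$\frac{(\lambda_1-\lambda_n)\lambda_{\max}(B)}{(\lambda_1-\lambda_2)\lambda_{\min}(B)}<3,\qquad \frac{\lambda_{\max}(B)}{\lambda_{\min}(B)}<\frac32,\qquad u_0^\top v>\frac{17}{18}.\tag{2}$$
Outside this region, [1] obtains the rate only for a global maximizer of a non-convex problem. In this work we attain it algorithmically, with (2) replaced by $\lambda_1>\lambda_2$ and $u_0^\top v>0$.

### 1.1 Related Work

**Sparse eigenvalue problems:** The truncated power method [3] and the truncated Rayleigh flow method [4] converge locally, and [4] initializes by a convex relaxation. Kumar et al. [5] recently proved global convergence of a restarted truncated power method for sparse PCA with a general covariance. These methods can handle small eigengaps by keeping more coordinates than the true sparsity. The operator $\mathcal P_G$ offers no such adjustment.

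**Eigenvalue problems with generative priors:** The closest works are [1] and its predecessor [6]. The latter treats $B=I$ and $A\succeq0$ by a projected power method. It requires a correlation above $2\lambda_2/\lambda_1$, and hence $\lambda_2<\lambda_1/2$. It also gives a minimax lower bound for PCA. The results of [7, 8] concern rank-one spikes and networks with random weights, and their algorithms use those weights.

**Optimization with non-convex projections:** Standard analyses lose a factor of two in each non-convex projection, which limits the admissible condition number [9]. For smooth strongly convex objectives, Allen-Zhu et al. [10] avoid this loss by averaging the current point with the projection of a long gradient step. They assume that the minimizer over a convex set belongs to the non-convex set being projected onto. Garber [11] surveys this "weak proximal oracle" technique and proves that it cannot be accelerated.

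### 1.2 Contributions

- We propose a relaxed Rayleigh flow method and prove linear convergence for every condition number and every positive initial correlation $\nu_0$ (Theorem 3.1). The dependence on $(A,B)$ is explicit. To our knowledge, the result is new even for $B=I$.
- We show that a change of algorithm is necessary: the constant $3$ in (2) cannot be increased for PRFM, even without noise (Theorem 3.3).
- We prove a minimax lower bound matching our dependence on the leading eigenvalue, the eigengap, and $\lambda_{\min}(B)$. We also prove that projection-based methods need a sample size proportional to $\nu_0^{-2}$, which we attain up to a logarithm (Theorem 3.4).

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_i$ for the standard basis vectors, $\mathcal S^{n-1}$ for the unit sphere, and $B^k(r)$ for the closed ball of radius $r$ in $\mathbb R^k$. The range of $G$ is $\mathcal R(G)$. The point $\mathcal P_G(y)$ is a nearest point to $y$ in $\mathcal R(G)$, with ties broken by a fixed measurable rule. The letters $c,C$ denote positive absolute constants that may change between occurrences.

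## 2 Preliminary

### 2.1 Setup and Main Assumptions

We work in the model of [1], including its assumption that $\mathcal P_G$ is computed exactly. By symmetrizing if necessary, we take $\hat A$ and $\hat B$ to be symmetric.

**Assumption 2.1.** The map $G:B^k(r)\to\mathcal S^{n-1}$ is $L$-Lipschitz.

**Assumption 2.2.** We have $\lambda_1>\lambda_2$ and $v\in\mathcal R(G)$.

The step size in [1] is tuned to the spectrum. Our parameters are set from any known bounds
$$0<\Delta_-\le\lambda_1-\lambda_2\le\lambda_1-\lambda_n\le\Delta_+,\qquad 0\prec b_-I\preceq B\preceq b_+I.$$
Define the effective gap, the condition number, and the noise amplification by
$$\mu=\Delta_-b_-,\qquad \kappa=\frac{\Delta_+b_+}{\mu},\qquad \sigma=\frac{1+|\lambda_1|+\Delta_-}{\mu}.\tag{3}$$
Let $D=k\log(4Lr/\delta)$, where $\delta>0$ satisfies $\delta\le\min\{Lr,\sigma D/n\}$. For example, $\delta=\min\{Lr,\sigma/n\}$ is always allowed.

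**Assumption 2.3.** There is an absolute constant $C_0\ge1$ with the following property. Suppose that $m\ge C_0D$, and that $S\subset\mathbb R^n$ is fixed independently of the observations, with $|S|\le e^{2D}$. Then, with probability at least $1-p$, both $Z=E$ and $Z=F$ satisfy
$$|s_1^\top Zs_2|\le C_0\sqrt{D/m}\,\|s_1\|\|s_2\|\quad(s_1,s_2\in S),\qquad \|Z\|\le C_0n/m.\tag{4}$$

This is [1, Assumption 2.4], restricted to the set sizes we need and with the failure probability made explicit.

### 2.2 Discussion on the Technical Novelty Compared to [1] and [10]

Our iterates lie in the convex hull of $\mathcal R(G)\cup-\mathcal R(G)$, and our local step uses the averaging idea of [10]. Two obstacles prevent a direct application of that analysis.

- **The hull is statistically much larger than the range.** A noisy optimum over the hull need not lie in the range. We therefore subtract a multiple of $1-\|x\|^2$ from the numerator of the Rayleigh quotient. This is the variance of any mixture of unit vectors with mean $x$, and penalizing it is the idea behind $Q$-aggregation [12]. We show that the penalized quotient converges geometrically, with no factor of $\kappa$ in the final error.
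- **The objective is not concave, and the starting point may be far from $v$.** We show that a shifted power step, followed by projection onto the hull, increases $1-\|y-v\|^2$ geometrically from an initial value of order $\nu_0^2$.

We compute projections onto the hull by Frank–Wolfe steps, as in [13]. One version of our result uses a fresh batch of observations in each power step, a standard device (see, e.g., [14]). Our lower bounds embed finite sets in the range of a generator, as in [15, 16]. Hiding the target among decoys also appears, in a different construction, in [11].

## 3 Main Results

Let $K=\mathcal R(G)\cup-\mathcal R(G)$ and $\mathcal C=\operatorname{conv}K$. Let $\mathcal P(y)$ be whichever of $\mathcal P_G(y)$ and $-\mathcal P_G(-y)$ has the larger inner product with $y$. Since $K$ consists of unit vectors, $\mathcal P(y)$ maximizes $y^\top w$ over $w\in\mathcal C$. Define the penalized Rayleigh quotient
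$$\rho(x)=\frac{x^\top\hat Ax-\frac\mu8(1-\|x\|^2)}{x^\top\hat Bx},$$
with $\rho(x)=-\infty$ if $x^\top\hat Bx\le0$. Given $\nu_0\in(0,1]$, set
$$\theta=10^{-9},\quad \beta=\theta\nu_0,\quad \gamma=\frac\theta\kappa,\quad \tau=\gamma\beta^2,\quad J=\Big\lceil\frac{\log(2/\nu_0)}{\theta\gamma}\Big\rceil,\quad \alpha=\frac1{100\kappa}.$$
The numerical constants are chosen for ease of verification.

**Subroutine $\mathrm{Hull}(z)$.** Start at $y=\mathcal P(z)$. Compute $w=\mathcal P(z-y)$ and $g=(z-y)^\top(w-y)$. If $g\le\tau$, return $y$. Otherwise replace $y$ by $y+\frac g4(w-y)$ and repeat.

**Algorithm 1 (Relaxed Rayleigh Flow Method).**

*Input:* $(\hat A,\hat B)$, pairs $(\hat A_j,\hat B_j)$ for $0\le j<J$, a unit vector $u_0$, and an integer $T\ge0$.

1. *Trial shifts.* Let $\Gamma$ be the set of integer multiples of $\mu\beta/b_+$ within distance $3\Delta_+$ of $\rho(\mathcal P(u_0))$.
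2. *Global stage.* For each $\lambda\in\Gamma$, set $y_0^\lambda=\mathrm{Hull}(\nu_0u_0)$ and, for $0\le j<J$,
$$y_{j+1}^\lambda=\mathrm{Hull}\Big(y_j^\lambda+\frac\gamma2y_j^\lambda+\frac\gamma\mu(\hat A_j-\lambda\hat B_j)y_j^\lambda\Big).$$
Let $x_0$ maximize $\rho$ over all the points $y_j^\lambda$.
3. *Local stage.* For $0\le t<T$, compute
$$x_t^+=(1-\alpha)x_t+\alpha\,\mathcal P\Big(x_t+\frac4\mu\big(\hat A-\rho(x_t)\hat B\big)x_t\Big),\tag{5}$$
and let $x_{t+1}$ be whichever of $x_t$ and $x_t^+$ has the larger value of $\rho$.

*Output:* $\hat u_T=\mathcal P_G(x_T)$ if $u_0^\top x_T\ge0$, and $\hat u_T=\mathcal P_G(-x_T)$ otherwise.

Our main theorem is proved in Appendix A.

**Theorem 3.1.** *Let Assumptions 2.1–2.3 hold, and let $u_0^\top v\ge\nu_0>0$. Consider either of the following settings.*

*(a) Every $(\hat A_j,\hat B_j)$ equals $(\hat A,\hat B)$, and*
$$m\ge C\big(1+\sigma^2\nu_0^{-4}\big)D.$$

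*(b) The pairs $(\hat A_j,\hat B_j)$ are formed from $J$ disjoint batches of $\lfloor m/J\rfloor$ observations, each satisfying Assumption 2.3 at that sample size. The vector $u_0$ is independent of the observations, and*
$$m\ge C\kappa\log(2/\nu_0)\big(1+\sigma^2\nu_0^{-2}\big)D.$$

*Then, with probability at least $1-p$ in (a) and $1-(J+1)p$ in (b), we have for all $T\ge0$*
$$\|\hat u_T-v\|\le\frac2{\nu_0}\Big(1-\frac c\kappa\Big)^T+C\sigma\sqrt{\frac{k\log\frac{4Lr}\delta}{m}}.\tag{6}$$
*The algorithm uses $O\big((\kappa/\nu_0)^3\log(2/\nu_0)+T\big)$ evaluations of $\mathcal P_G$ and matrix–vector products.*

For fixed $(A,B)$ and $\nu_0$, part (a) gives the same orders of sample size, error, and iteration count as [1, Theorem 3.3], without any of the restrictions (2). The error term in (6) does not depend on $\nu_0$, $\Delta_+$, or $b_+$.

**Remark 3.2.** We derive (2). In the notation of [1], let $\gamma_1=\eta(\lambda_1-\lambda_2)\lambda_{\min}(B)$, $\gamma_2=\eta(\lambda_1-\lambda_n)\lambda_{\max}(B)$, $c_0=(\gamma_2-\gamma_1)/2$, and $\nu_0=u_0^\top v$. With $\kappa_B=\lambda_{\max}(B)/\lambda_{\min}(B)$, let
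$$b_0=2-\gamma_1-\gamma_2+\gamma_1(2\kappa_B-1-\nu_0)+3\gamma_2\kappa_B\sqrt{2(1-\nu_0)}.$$
The hypotheses there are $\gamma_1+\gamma_2<2$ and $b_0+\sqrt{(1-c_0)c_0}<1-c_0$. They give $\gamma_1<1$ and $c_0<1/2$, and hence $b_0<1-2c_0$. Therefore
$$2\gamma_1(\kappa_B-1)+3\gamma_1\sqrt{2(1-\nu_0)}<2\gamma_1-1<\gamma_1.$$
It follows that $\kappa_B<3/2$, $\nu_0>17/18$, and $\gamma_1>1/2$. The last inequality gives $\gamma_2/\gamma_1<3$.

In particular, the normalized all-ones initial vector used in the experiments of [1] violates (2) whenever at least 11% of the entries of $v$ vanish. Theorem 3.1 applies to this initial vector for every non-negative $v$, with $\nu_0=\|v\|_1/\sqrt n$.

The next result, proved in Appendix B, shows that a sharper analysis of PRFM could not have removed the first restriction in (2).

**Theorem 3.3.** *Let $\kappa>3$, $\nu_0<1$, $n\ge4$, and $Lr\ge3\pi$. There are a generator $G$ and a pair $(A,I)$ satisfying Assumptions 2.1 and 2.2, with $(\lambda_1-\lambda_n)/(\lambda_1-\lambda_2)=\kappa$, and a point $u_0\in\mathcal R(G)\setminus\{v\}$ with $u_0^\top v\ge\nu_0$, for which the following holds. With $E=F=0$ and any sequence of step sizes, iteration (1) satisfies $\|u_t-v\|=\|u_0-v\|$ for all $t$.*

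For the lower bounds we use the *Gaussian model*, in which $E$ and $F$ are independent copies of $(X+X^\top)/(2\sqrt m)$ and $X$ has independent standard normal entries. For $m\le n$, Gaussian tail bounds show that this model satisfies Assumption 2.3 with $p$ exponentially small in $\min\{D,n\}$. The proof of the next theorem is in Appendix C.

**Theorem 3.4.** *Consider the Gaussian model. Let $D_0=k\log(Lr/\pi)$, and suppose that $C\log n\le D_0\le n/C$.*

*(i) There are a generator $G$ satisfying Assumption 2.1 and a unit vector $u_0$ with the following property. Fix $m$, $b_->0$, and $\lambda_1>\lambda_2\ge\lambda_1/2$, and define $\sigma$ by (3) with $\Delta_-=\lambda_1-\lambda_2$. For every estimator $\hat u$, there is a pair $(A,B)$ with generalized eigenvalues $\lambda_1,\lambda_2,\dots,\lambda_2$, with $b_-I\preceq B\preceq2b_-I$, $v\in\mathcal R(G)$, and $u_0^\top v\ge1/2$, such that*
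$$\mathbb P\Big(\|\hat u-v\|\ge c\min\big\{1,\sigma\sqrt{D_0/m}\big\}\Big)\ge\tfrac12.$$

*(ii) Let $0<\nu_0\le1/10$ and $m\le c\min\{n,D_0/\nu_0^2\}$. Consider any randomized algorithm that receives $(\hat A,\hat B,u_0)$, accesses $G$ only through at most $e^{cD_0}$ evaluations of $\mathcal P_G$, and returns a unit vector $\hat u$. There is an instance, including a tie-breaking rule for $\mathcal P_G$, that satisfies Assumptions 2.1 and 2.2, has $B=I$, $\lambda_1\in[1/2,2]$, $\lambda_2=\dots=\lambda_n=0$, and $u_0^\top v\ge\nu_0$, and on which*
$$\mathbb P\big(\min\{\|\hat u-v\|,\|\hat u+v\|\}\ge1\big)\ge\tfrac12.$$

**Remark 3.5.** Under the usual scaling $Lr=n^{\Omega(1)}$ and $\delta=n^{-O(1)}$, the quantities $D$ and $D_0$ have the same order. Part (i) then shows that the error term in (6) is minimax optimal, including the factor $\sigma$. Part (ii) shows that for bounded $\kappa$ and $\sigma$, in the regime $m\le cn$, the sample size in Theorem 3.1(b) is optimal among projection-based methods up to the factor $\log(2/\nu_0)$. It covers sample splitting, because a randomized algorithm can simulate Gaussian batches from their average.

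## 4 Conclusion and Future Work

Projections onto the range of a generator suffice to estimate the leading generalized eigenvector at the optimal rate, for any conditioning and from any positively correlated initial vector. Our results are theoretical, and the constants in the global stage would need to be reduced substantially for practical use. As in [1], we assume exact projections and $v\in\mathcal R(G)$. It remains open whether the $\nu_0^{-2}$ dependence can be attained without sample splitting, and whether the search over shifts can be avoided.

## Appendix A. Proof of Theorem 3.1 (Guarantees for Algorithm 1)

### A.1 Auxiliary Lemmas for Theorem 3.1

We first normalize. Replace $(\hat A,\hat B)$ by $\big((\hat A-\lambda_1\hat B)/\mu,\ \hat B/b_-\big)$, and do the same to $(A,B)$ and to the batch pairs. Transform the eigenvalues, the trial shifts, and the values of $\rho$ by $\lambda\mapsto(\lambda-\lambda_1)/\Delta_-$. No iterate changes. We may therefore assume
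$$\lambda_1=0,\qquad \Delta_-=b_-=\mu=1,\qquad \kappa=\Delta_+b_+,$$
with trial shifts drawn from a deterministic grid of spacing $\beta/b_+$. The new perturbations satisfy (4) with $C_0\sigma$ in place of $C_0$, where $\sigma$ keeps its original value.

Put $\varepsilon=2C_0\sigma\sqrt{D/m}$, and define $\varepsilon'$ in the same way with $\lfloor m/J\rfloor$ in place of $m$. For $C$ large enough, Assumption 2.3 applies at the relevant sample sizes, and
$$\varepsilon\le\beta^2\ \text{ in (a)},\qquad \varepsilon\le\varepsilon'\le\beta\ \text{ in (b)}.$$
In both settings, $\varepsilon\le10^{-9}\nu_0$.

Let $H=-A$ and $b=v^\top Bv\ge1$. For a vector $x$, write
$$\nu=v^\top x,\qquad x_\perp=x-\nu v,\qquad d=1-\nu,\qquad q=x^\top Hx,\qquad V=q+d.$$
We display the argument, as in $V(x)$, when needed. For $x\in\mathcal C$ we have $0\le d\le2$ and $\|x-v\|^2\le2d$, with equality in the latter for $x\in K$.

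**Lemma A.1.** *With probability at least $1-p$, for $Z\in\{E,F\}$ and all $x,y\in\mathcal C$,*
$$|x^\top Zy|\le\varepsilon,\qquad |x^\top Z(y-v)|\le\varepsilon\sqrt{2d(y)}+\varepsilon^2.$$

*Proof.* By the volume bound for nets, $\mathcal R(G)$ has a $\delta$-net of size at most $(3Lr/\delta)^k$. Adding $v$ and then all negatives gives a $\delta$-net $\mathcal M\subset K$ with $v\in\mathcal M$ and $|\mathcal M|\le2e^D$. Apply Assumption 2.3 to $S=\mathcal M\cup(\mathcal M-v)$, whose size is at most $4e^D\le e^{2D}$. Using $\delta\le\sigma D/n$, we get
$$|s_1^\top Zs_2|\le\tfrac\varepsilon2\|s_1\|\|s_2\|\quad(s_1,s_2\in S),\qquad \delta\|Z\|\le\varepsilon^2/4.$$
Let $x,y\in K$ have nearest net points $\bar x,\bar y$. Since $v\in\mathcal M$, we have $\|\bar y-v\|\le2\|y-v\|$. Hence
$$|x^\top Zy|\le\tfrac\varepsilon2+2\delta\|Z\|\le\varepsilon,$$
$$|x^\top Z(y-v)|\le\tfrac\varepsilon2\|\bar y-v\|+3\delta\|Z\|\le\varepsilon\sqrt{2d(y)}+\varepsilon^2.$$
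Both bounds pass to convex combinations, because $d$ is affine and the square root is concave. ∎

From now on we work on this event.

**Lemma A.2.** *We have $Hv=0$, $0\preceq H\preceq\Delta_+B\preceq\kappa I$, and $\|x_\perp\|^2\le q$ for all $x\in\mathbb R^n$. For $x\in\mathcal C$,*
$$|x^\top Bv-b|\le2b\sqrt V,\qquad |x^\top Bx-b|\le b(4\sqrt V+5V),\qquad x^\top\hat Bx\le3b(1+V).$$
*If also $V\le10^{-4}$, then $x^\top Bx$, $x^\top\hat Bx$, and $x^\top\hat Bv$ lie in $[0.95b,1.05b]$.*

*Proof.* The statements about $H$ follow by expanding in a $B$-orthonormal basis of generalized eigenvectors. Write $x=tv+w$ with $w^\top Bv=0$. The same expansion gives
$$q\ge w^\top Bw\ge\|w\|^2\ge\|x_\perp\|^2.$$
Thus $|t-\nu|=|v^\top w|\le\sqrt q$. For $x\in\mathcal C$, this gives $|t|\le1+\sqrt q$ and
$$|t-1|\le\sqrt q+\sqrt{2d}\le2\sqrt V.$$
The remaining claims follow from $x^\top Bv=tb$, from $t^2b\le x^\top Bx\le(t^2+q)b$, and from the first bound of Lemma A.1 for $F$. ∎

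Define
$$a=\rho(v)=\frac{v^\top Ev}{v^\top\hat Bv},\qquad N=E-a\hat B,\qquad \chi=(2000\varepsilon)^2.$$
Then $\hat A-a\hat B=-H+N$, $v^\top Nv=0$, and $|a|\le2\varepsilon/b\le1$.

**Lemma A.3.** *For $x\in\mathcal C$, both $|x^\top Nv|$ and $|x^\top Nx|$ are at most $(V+\chi)/200$.*

*Proof.* Since $v^\top Nv=0$,
$$x^\top Nv=v^\top(E-aF)(x-v)-a(x^\top Bv-b),$$
$$x^\top Nx=(x+v)^\top(E-aF)(x-v)-a(x^\top Bx-b).$$
By Lemma A.1, $|w^\top(E-aF)(x-v)|\le3\varepsilon\sqrt V+2\varepsilon^2$ for $w\in\{x,v\}$. With Lemma A.2, both quantities are therefore bounded in absolute value by
$$14\varepsilon\sqrt V+10\varepsilon V+4\varepsilon^2.$$
Finally, use $14\varepsilon\sqrt V\le V/400+19600\varepsilon^2$ and $10\varepsilon\le1/400$. ∎

We measure progress by $s(x)=b\,(a-\rho(x))$. The next lemma compares it with $V$.

**Lemma A.4.** *Let $x\in\mathcal C$.*

*(i) If $V\le10^{-4}$, then $s(x)\le2V+\chi$.*

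*(ii) If $\nu\ge0$ and $s(x)\le\bar s$ for some $\bar s\in[0,10^{-2}]$, then $V\le34\bar s+\chi$.*

*Proof.* In both cases $x^\top\hat Bx>0$. Set
$$W=(a-\rho(x))\,x^\top\hat Bx=q-x^\top Nx+\tfrac18\big((1+\nu)d-\|x_\perp\|^2\big).$$
Lemmas A.2 and A.3 give
$$\frac{1+\nu}8V-\frac{V+\chi}{200}\le W\le V+\frac{V+\chi}{200}.\tag{7}$$
For (i), combine the upper bound with $s(x)=bW/x^\top\hat Bx$ and $x^\top\hat Bx\ge0.95b$. For (ii), the lower bound and Lemma A.2 give
$$0.12V-\chi/200\le W\le3\bar s(1+V)\le3\bar s+0.03V,$$
and we rearrange. ∎

**Lemma A.5.** *Let $x\in\mathcal C$ satisfy $\chi\le V\le10^{-4}$, and obtain $x^+$ from $x$ by (5). Then $s(x^+)\le(1-\alpha/100)s(x)$.*

*Proof.* By (7), $W\ge0.23V$, so $g:=a-\rho(x)\ge0$. Define
$$M=\hat A-\rho(x)\hat B+\tfrac18I=-H+N+g\hat B+\tfrac18I.$$
Whenever $y^\top\hat By>0$, the definition of $\rho$ gives
$$y^\top My-\tfrac18=(\rho(y)-\rho(x))\,y^\top\hat By.\tag{8}$$
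In particular, $x^\top Mx=1/8$.

We have $x^+=(1-\alpha)x+\alpha u$ with $u=\mathcal P\big(4(M+\frac18I)x\big)$. Put $d'=d(u)$. Comparing $u$ with $v\in K$ gives
$$x^\top Mu\ge x^\top Mv+\tfrac18x^\top(v-u).$$
Since $\|u_\perp\|^2\le2d'$,
$$x^\top(v-u)=\nu d'-x_\perp^\top u_\perp\ge\nu d'-\sqrt{2qd'}\ge d'/4-q.$$
Lemma A.2 gives $g\,x^\top\hat Bv\ge0.9W$. With Lemma A.3,
$$x^\top Mv-\tfrac18=x^\top Nv+g\,x^\top\hat Bv-d/8\ge-0.01V+0.207V-d/8.$$
The last three displays imply
$$x^\top Mu-\tfrac18\ge0.07V+d'/32.\tag{9}$$

Next, $q(u)=(u-v)^\top H(u-v)\le2\kappa d'$, so $V(u)\le3\kappa d'$. Also $u^\top\hat Bu\ge1-\varepsilon>0$. By Lemma A.3 and $\chi\le V$,
$$u^\top Mu-\tfrac18\ge-q(u)-|u^\top Nu|\ge-3\kappa d'-V/200.\tag{10}$$
Since $2(1-\alpha)\ge1$ and $3\kappa\alpha<1/32$, inequalities (9) and (10) yield
$$(x^+)^\top Mx^+-\tfrac18=2\alpha(1-\alpha)\big(x^\top Mu-\tfrac18\big)+\alpha^2\big(u^\top Mu-\tfrac18\big)\ge0.06\alpha V.$$

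Finally, $\|B^{1/2}(x^+-x)\|\le2\alpha\sqrt\kappa\le0.02\sqrt b$. Together with Lemmas A.1 and A.2, this gives $0<(x^+)^\top\hat Bx^+\le2b$. By (8),
$$s(x)-s(x^+)\ge0.03\alpha V.$$
The claim follows because $s(x)\le3V$ by Lemma A.4(i). ∎

Since $\mathcal C=-\mathcal C$, Lemmas A.1–A.5 also hold, on the same event, with $-v$ in place of $v$. This substitution does not change $s$. We now turn to the global stage.

**Lemma A.6.** *For every $z$, the subroutine $\mathrm{Hull}(z)$ stops after $O(1/\tau)$ steps and returns $y\in\mathcal C$ with*
$$\|y-v\|^2\le(z-v)^\top(y-v)+\tau.\tag{11}$$

*Proof.* Let $f(y)=\|y-z\|^2/2$, and let $h_i$ be the value of $f-\min_{\mathcal C}f$ after $i$ updates. The initial point maximizes $z^\top y$ over $\mathcal C$, so $h_0\le1/2$. For $t\in[0,1]$,
$$f(y+t(w-y))\le f(y)-tg+2t^2.$$
Taking $t=1$ shows that $g\le5/2$ whenever $h_i\le1/2$. Inductively, each step $t=g/4$ stays in $\mathcal C$ and decreases $f$ by at least $g^2/8$.

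Convexity gives $h_i\le g$. Hence $h_{i+1}\le h_i-h_i^2/8$, and so $h_i\le8/i$. After $\lceil8/\tau\rceil$ updates we have $h_i\le\tau$. Each further update decreases $f$ by more than $\tau^2/8$, so at most $8/\tau$ more occur. At termination, $(z-y)^\top(v-y)\le g\le\tau$, which is (11). ∎

Let $\lambda$ be a fixed grid point with $|\lambda|\le\beta/b_+$, and let $y_j=y_j^\lambda$ be the sequence defined by the recursion in the global stage. The algorithm does compute this sequence. Indeed, Lemmas A.1 and A.2 give
$$|\rho(\mathcal P(u_0))|\le\frac{\Delta_++\varepsilon}{1-\varepsilon}\le2\Delta_+,$$
so $\lambda\in\Gamma$.

**Lemma A.7.** *Some $j<J$ satisfies $V(y_j)\le200\theta$. In setting (b), this holds outside an additional event of probability at most $Jp$.*

*Proof.* Let $E_j,F_j$ be the perturbations in the $j$th pair. We claim that
$$|w^\top Zy_j|\le\max\{\beta^2,\beta\|y_j\|\}\qquad(w\in\mathcal C,\ Z\in\{E_j,F_j\},\ j<J).\tag{12}$$
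In (a), this follows from Lemma A.1. In (b), the shift $\lambda$ is deterministic, so $y_j$ is independent of batch $j$. Condition on $y_j$ and apply Assumption 2.3 to $\mathcal M\cup\{y_j\}$. As in Lemma A.1, with probability at least $1-p$,
$$|w^\top Zy_j|\le(\varepsilon'/2+\varepsilon'^2/4)\|y_j\|\le\beta\|y_j\|$$
for all $w\in K$, and hence for all $w\in\mathcal C$. A union bound proves (12).

Define $\Psi(y)=1-\|y-v\|^2=2v^\top y-\|y\|^2$. By (11),
$$\|y_0-v\|^2\le\|\nu_0u_0-v\|^2+2\tau\le1-\nu_0^2+2\tau,$$
so $\Psi(y_0)\ge\nu_0^2/2$.

Suppose that $y=y_j$ satisfies $\Psi(y)\ge\nu_0^2/2$, and let $\nu,d,q,V$ refer to $y$. Since $2\nu=\Psi(y)+\|y\|^2$, we have $\nu>0$, $\|y\|\le2\sqrt\nu$, and $\beta\le2\theta\sqrt\nu$. The next input to Hull is $z+\gamma\zeta$, where
$$z=y+\gamma(y/2-Hy),\qquad \zeta=(E_j-\lambda F_j-\lambda B)y.$$
For $w\in\mathcal C$, (12) and $|\lambda|\le\beta/b_+\le1$ give
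$$|w^\top\zeta|\le2\max\{\beta^2,\beta\|y\|\}+\beta\|y\|\le12\theta\nu.$$
Applying (11) and the inequality $2x^\top x'\le\|x\|^2+\|x'\|^2$, we obtain
$$\|y_{j+1}-v\|^2\le\|z-v\|^2+48\gamma\theta\nu+2\tau.$$

Every eigenvalue $h$ of $H$ on $v^\perp$ lies in $[1,\kappa]$, and therefore satisfies $(1-\gamma(h-\frac12))^2\le1-\gamma h/2$. Thus
$$\|z-v\|^2\le(d-\gamma\nu/2)^2+\|y_\perp\|^2-\gamma q/2\le\|y-v\|^2-\gamma\nu V/2+\gamma^2\nu^2/4.$$
Both $\gamma^2\nu^2/4$ and $2\tau=2\gamma\beta^2$ are at most $\gamma\theta\nu$. Consequently,
$$\Psi(y_{j+1})\ge\Psi(y_j)+\gamma\nu\,(V/2-50\theta).$$

Suppose that $V(y_j)>200\theta$ for every $j<J$. Since $\nu\ge\Psi(y_j)/2$, induction gives
$$\Psi(y_J)\ge(1+25\theta\gamma)^J\,\nu_0^2/2\ge e^{2\theta\gamma J}\,\nu_0^2/2\ge2.$$
This contradicts $\Psi\le1$. ∎

### A.2 Complete Proof of Theorem 3.1

Lemmas A.7 and A.4(i), with the choice of $x_0$, give $s(x_0)\le400\theta+\chi\le10^{-6}$. By construction, $s(x_t)$ is non-increasing.

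For each $t$, let $V_t$ be $V(x_t)$ computed with whichever of $\pm v$ has non-negative inner product with $x_t$. Lemma A.4(ii) gives $V_t\le10^{-4}$. Put $\omega=(1-\alpha/100)^{1/2}\le1-c/\kappa$. There are two cases:

- If $V_t\ge\chi$, Lemma A.5 gives $s(x_{t+1})\le\omega^2s(x_t)$.
- If $V_t<\chi$, Lemma A.4(i) gives $s(x_{t+1})\le s(x_t)\le3\chi$.

Hence $s(x_T)\le\max\{10^{-6}\omega^{2T},3\chi\}$. Applying Lemma A.4(ii) once more,
$$R_T:=\min\{\|x_T-v\|,\|x_T+v\|\}\le\sqrt{2V_T}\le0.01\,\omega^T+3\cdot10^4\varepsilon.$$

If $\omega^T\ge\nu_0$, the right-hand side of (6) is at least $2$, and there is nothing to prove. Otherwise $R_T<\nu_0$, because $\varepsilon\le10^{-9}\nu_0$. Since $u_0^\top v\ge\nu_0$, the output step then selects the one of $\pm x_T$ that lies within $R_T$ of $v$. As $v\in\mathcal R(G)$, its projection lies within $2R_T$ of $v$. This proves (6).

Finally, $|\Gamma|\le6\kappa/\beta+1$. By Lemma A.6, the global stage uses
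$$O(|\Gamma|J/\tau)=O\big((\kappa/\nu_0)^3\log(2/\nu_0)\big)$$
projections and matrix–vector products. Each local step uses $O(1)$. ∎

## Appendix B. Proof of Theorem 3.3 (Failure of PRFM)

### B.1 Auxiliary Lemma for Theorems 3.3 and 3.4

**Lemma B.1.** *Let $\mathcal W$ be a set of unit vectors orthogonal to $e_n$, with $2\le|\mathcal W|\le\lceil(Lr/\pi)^k\rceil$. There is a generator $G_{\mathcal W}$ satisfying Assumption 2.1 whose range is the union of the arcs*
$$\{\cos\psi\,e_n+\sin\psi\,w:\ 0\le\psi\le\pi/2\},\qquad w\in\mathcal W.$$
*If $\max_{w\in\mathcal W}y^\top w>0$, every projection of $y$ lies on the arc of a maximizing $w$. If in addition $y\perp e_n$, every projection is itself a maximizing $w$.*

*Proof.* By a volume comparison, a maximal $(\pi/L)$-separated subset of $B^k(r)$ has at least $(Lr/\pi)^k$ points. Assign distinct points $z_w$ of this subset to the elements of $\mathcal W$. When $\psi=\pi/2-L\|z-z_w\|$ is positive, set $G_{\mathcal W}(z)=\cos\psi\,e_n+\sin\psi\,w$. Elsewhere set $G_{\mathcal W}(z)=e_n$.

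This map is continuous, is $L$-Lipschitz on each of finitely many disjoint balls, and is constant outside them. Subdividing segments shows that it is $L$-Lipschitz. A segment from $z_w$ to another center traces the whole arc of $w$.

A projection maximizes $\cos\psi\,y^\top e_n+\sin\psi\,y^\top w$. If $\max_wy^\top w>0$, every maximizer has $\psi>0$, and both assertions follow. ∎

### B.2 Complete Proof of Theorem 3.3

Let $H=\operatorname{diag}(0,1,\kappa,1,\dots,1)$ and $A=\kappa I-H$. Then $v=e_1$, and the eigenvalue ratio is $\kappa$. For $\xi>0$, put
$$w_\pm=\sqrt{1-4\xi^2}\,e_1+\sqrt3\,\xi e_2\pm\xi e_3,\qquad q=w_\pm^\top Hw_\pm=(3+\kappa)\xi^2.$$
Choose $\xi<1/2$ so small that $2q\le\kappa-3$ and $w_\pm^\top v\ge\nu_0$. Take $G=G_{\{v,w_+,w_-\}}$ and $u_0=w_+$.

From $w_+$, PRFM projects $y=w_++\eta(qI-H)w_+$, which is orthogonal to $e_n$. Direct calculation gives
$$y^\top w_+=1,\qquad y^\top w_-=1+2\xi^2\big(\eta(\kappa-q)-1\big),\qquad y^\top v=\sqrt{1-4\xi^2}\,(1+\eta q).$$
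Let $\eta_0=1/(\kappa-q)$. Since $\kappa>3$, we have $q/\kappa<2\xi^2$. For $\eta\le\eta_0$, it follows that
$$y^\top v\le\frac{1-2\xi^2}{1-q/\kappa}<1=y^\top w_+.$$
At $\eta=\eta_0$ we also have $y^\top w_-=1>y^\top v$. As a function of $\eta$, the quantity $y^\top w_-$ has slope $2\xi^2(\kappa-q)\ge q$, while $y^\top v$ has slope at most $q$. Hence $y^\top w_->y^\top v$ for all $\eta\ge\eta_0$.

By Lemma B.1, the next iterate lies in $\{w_+,w_-\}$ for every $\eta$. By symmetry, the same holds when starting from $w_-$. Both points are at the same distance from $v$. ∎

## Appendix C. Proof of Theorem 3.4 (Lower Bounds)

In the Gaussian model, each perturbation has density proportional to $\exp(-m\|Z\|_F^2/2)$ on the symmetric matrices, where $\|\cdot\|_F$ is the Frobenius norm. The hypotheses ensure that $n$ and $D_0$ exceed any required absolute constant.

### C.1 Proof of Part (i)

Two independent normalized random sign vectors in $e_n^\perp$ have inner product above $1/2$ with probability at most $e^{-(n-1)/8}$. By a union bound, there are $\lceil e^{D_0}\rceil$ unit vectors $w_j\perp e_n$ with pairwise distances at least $1$. Use the corresponding generator from Lemma B.1, and set
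$$u_0=e_n,\qquad \phi=\min\Big\{\frac12,\ \frac\sigma{20}\sqrt{D_0/m}\Big\},\qquad v^{(j)}=\cos\phi\,e_n+\sin\phi\,w_j.$$
These points lie in the range, have correlation at least $1/2$ with $u_0$, and have pairwise distances in $[\sin\phi,2\phi]$.

Write $\Pi_j=v^{(j)}(v^{(j)})^\top$, and define
$$(A_j,B_j)=\begin{cases}\big(b_-\lambda_2I+\mu\Pi_j,\ \ b_-I\big),&\lambda_1\le1,\\[2pt] \big(b_-\lambda_1I,\ \ (b_-\lambda_1I-\mu\Pi_j)/\lambda_2\big),&\lambda_1>1.\end{cases}$$
Each pair has the required spectrum and bounds on $B$, and its leading generalized eigenvector is $v^{(j)}$. In both cases, the coefficient of $\Pi_j$ has absolute value at most $5/\sigma$.

Since $\|\Pi_i-\Pi_j\|_F^2\le2\|v^{(i)}-v^{(j)}\|^2\le8\phi^2$, the Kullback–Leibler divergence between any two of the data distributions is at most
$$\frac m2\cdot\frac{25}{\sigma^2}\cdot8\phi^2\le\frac{D_0}4.$$
By Fano's inequality, every test for $j$ has average error probability at least
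$$1-\frac{D_0/4+\log2}{D_0}\ge\frac12.$$
An estimate at distance less than $(\sin\phi)/2$ from $v^{(j)}$ identifies $j$. The claim follows. ∎

### C.2 Proof of Part (ii)

*The decoys.* Let $s=\lfloor D_0/4\rfloor$. Partition the first $n-1$ coordinates into at most $2n/s$ blocks of size at most $s$. Let $\mathcal W_0$ consist of $\pm e_1$ and, for each block, a $\frac12$-net of its unit sphere with at most $5^s$ points. Then $|\mathcal W_0|+1\le3+n5^s\le e^{D_0}$.

Let $y'$ denote the projection of $y$ onto $e_n^\perp$. Considering the block on which $y$ has the largest norm gives
$$h(y):=\max_{u\in\mathcal W_0}y^\top u\ge\max\Big\{|y^\top e_1|,\ \tfrac13\sqrt{s/n}\,\|y'\|\Big\}.\tag{13}$$

*The random instance.* Draw $w\sim\mathcal N(0,I/(n-2))$ in the span of $e_2,\dots,e_{n-1}$. Set
$$g=2\nu_0e_1+w,\quad A=gg^\top,\quad B=I,\quad v=g/\|g\|,\quad u_0=e_1,\quad G=G_{\mathcal W_0\cup\{v\}}.$$
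When $\|w\|\in[0.9,1.1]$, this instance has all the stated properties.

Fix a projection rule $\mathcal P_0$ for $G_{\mathcal W_0}$. Break ties so that $\mathcal P_G(y)=\mathcal P_0(y)$ whenever the latter is a valid projection onto $\mathcal R(G)$. Consider the *reference run*, in which all queries are answered by $\mathcal P_0$. Its queries and output are functions of $\hat A$, $\hat B$, and the algorithm's internal randomness. The last two are independent of $(w,\hat A)$.

*The posterior.* Given $\hat A$, the density of $w$ is proportional to $\exp(-U(w)+\ell^\top w)$, where
$$U(w)=\frac{n-2}2\|w\|^2-m\,w^\top\hat Aw+\frac m2\big(4\nu_0^2+\|w\|^2\big)^2,$$
and $\ell$ is the restriction of $4m\nu_0\hat Ae_1$ to coordinates $2,\dots,n-1$. By standard Gaussian norm bounds, with probability at least $0.9$ we have both $\|w\|\in[0.9,1.1]$ and $\|\hat A\|\le5\sqrt{n/m}$.

Fix any $\hat A$ with $\|\hat A\|\le5\sqrt{n/m}$. Then $U$ is even, $\|\ell\|\le20\nu_0\sqrt{mn}$, and, because $m\le cn$,
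$$\nabla^2U\succeq(n-2-10\sqrt{mn})I\succeq\tfrac n2I.$$
The Brascamp–Lieb inequality [17] implies that a density whose negative logarithm has Hessian at least $tI$ has covariance at most $I/t$. Therefore
$$\Lambda(z)=\log\int e^{-U(w)+z^\top w}\,dw$$
has Hessian between $0$ and $(2/n)I$ everywhere. Evenness gives $\nabla\Lambda(0)=0$, so $\|\nabla\Lambda(\ell)\|\le40\nu_0\sqrt{m/n}$. For $\|z\|\le1$ and $t\ge0$, we obtain
$$\Lambda(\ell+tz)-\Lambda(\ell)\le40t\nu_0\sqrt{m/n}+t^2/n.$$
Since $m\le cD_0/\nu_0^2$, we may assume $40\nu_0\sqrt m\le\sqrt s/10$. Chernoff's bound then shows that, for each fixed $y$,
$$|y^\top w|\le\tfrac15\sqrt{s/n}\,\|y'\|\tag{14}$$
holds with posterior probability at least $1-2e^{-s/400}$.

Take a union bound over the queries and output of the reference run. For $c$ small enough, with overall probability at least $3/4$, all of these vectors satisfy (14) and $\|w\|\in[0.9,1.1]$.

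*Comparing the two runs.* On this event, (13) and (14) show that every query with $y'\ne0$ satisfies
$$|y^\top v|\le\frac{0.2\,|y^\top e_1|+|y^\top w|}{0.9}\le\frac{0.2+0.6}{0.9}\,h(y)<h(y).$$
By Lemma B.1, $\mathcal P_0(y)$ is then a valid projection onto $\mathcal R(G)$. This is also true when $y'=0$, since all arcs give the same values. The actual run therefore coincides with the reference run.

Applying (14) to the output gives $|\hat u^\top v|\le0.4/0.9<1/2$, so $\|\hat u\pm v\|\ge1$. Averaging over $w$ yields a fixed admissible instance on which this occurs with probability at least $1/2$. ∎
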